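\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bt}{\mathbf{t}}

\begin{document}

\title{Exponential Head Lower Bound for Sorting with a Single-Layer Transformer}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Universal approximation theorems suggest that one sufficiently wide attention layer can do the work of a deep Transformer, and sorting has been proposed as an example. In this paper, we determine the cost of that example. The least number of heads with which one softmax attention layer sorts $n$ real numbers to arbitrary accuracy lies between $\Omega(1.5^n)$ and $O(1.89^n)$, whereas two layers need only $n+1$ heads in total. The lower bound allows arbitrary token embeddings and places no restriction on dimension, rank, weights or precision. It extends to a ReLU feed-forward network of any fixed size: if the first hidden layer has $m$ neurons, then $2^{\Omega(n/m)-3}$ heads are necessary. The main difficulty is that heads with very large values can cancel one another. We handle this by passing to an ordered field with infinitely large elements, where each head has a series expansion determined by the largest or smallest token of one fixed subset. For affine embeddings we also give an explicit lower bound on the error.
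\end{abstract}

\section{Introduction}
The Transformer \cite{vaswani} processes a sequence by alternating attention with position-wise feed-forward networks. Deep Transformers are universal approximators \cite{yun}, and a single attention layer suffices when large feed-forward networks surround it \cite{kajitsuka}. Gumaan \cite{gumaan} states a single-layer theorem in which the heads do the work: his argument gives a head to each cell of a partition of the domain, and lets the feed-forward network be the identity. He offers sorting as a task that one layer could solve through attention, proposes distilling deep models into one wide layer, and leaves the required size open.

Most lower bounds for one layer restrict some resource besides the number of heads. They bound the precision \cite{sanford}, the weights \cite{yu,infoflow}, or the rank of each head \cite{amsel}. Without such restrictions, the published bounds for explicit functions such as parity are linear in $n$ \cite{hsu,hsuxu,rajaraman}. Rajaraman, Sundaram and Tesfaye \cite{rajaraman} show by counting that almost all Boolean functions need $\Omega(2^n/n^2)$ heads. They ask for a natural explicit family that needs exponentially many, and for an explicit family that forces depth.

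In this paper, we show that sorting has both properties in the setting of uniform approximation. One attention layer sorts with a number of heads independent of the accuracy, but that number is $2^{\Theta(n)}$, however wide the layer is. Section~II collects the results that we cite; the theorem of \cite{gumaan} is not among them. Section~III defines the model, and Section~IV describes attention in the limit of zero error. Section~V states and proves the lower bound. Section~VI gives constructions, an explicit error bound and the limitations of our results, and Section~VII concludes.

\section{Mathematical Foundations}
We use standard facts from three areas.

\subsection{Ordered Fields and Valuations}
Let $R\supseteq\R$ be a real closed field. An element is \emph{finite} if its absolute value is below some integer, and \emph{infinitesimal} if it is below every positive real. The natural valuation $\nu$ is the homomorphism from $R^\times$ onto an ordered abelian group such that $\nu(y)\ge\nu(y')$ exactly when $y/y'$ is finite. Large elements thus have small valuation. We put $\nu(0)=\infty$. The residue field is $\R$.

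If the terms of a finite sum are positive, or have distinct valuations, then the valuation of the sum is the least valuation of a term. Both $R^{>0}$ and $\nu(R^\times)$ are vector spaces over $\mathbb Q$. Every element of the real closure of $\R(a)$, for a tuple $a$, is the value at $a$ of a semialgebraic function with real coefficients. By the Tarski--Seidenberg theorem, polynomial inequalities among such values are semialgebraic conditions on $a$.

\subsection{Hahn Series}
For an ordered abelian group $\Gamma$, the Hahn field $\R((\Gamma))$ consists of the formal sums $z=\sum_\gamma z_\gamma\tau^\gamma$ with real coefficients and well-ordered support. The valuation of $z$ is its least exponent.
\begin{itemize}
\item \emph{Neumann's lemma} \cite{neumann}. If $\nu(\eta)>0$, then $(1-\eta)^{-1}=\sum_{k\ge0}\eta^k$, and each exponent receives only finitely many contributions when this sum is multiplied out.
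\item \emph{Kaplansky's theorem} \cite{kaplansky}. An extension of valued fields is immediate if it leaves the value group and residue field unchanged. If $F_1$ and $\R((\Gamma))$ are immediate extensions of $F_0$, then some valuation-preserving embedding $F_1\to\R((\Gamma))$ fixes $F_0$. This is the uniqueness of maximal immediate extensions in residue characteristic zero, applied to the maximal field $\R((\Gamma))$.
\end{itemize}

\subsection{Polynomial Approximation}
The following are needed only in Section~VI. We write $|b|$ for the Hamming weight of a bit string $b$.
\begin{itemize}
\item A polynomial within $1/3$ of $\mathbf 1[|b|=q]$ on $\{0,1\}^{2q}$ has degree $\Omega(q)$ \cite{paturi}.
\item A polynomial of degree at most $D$, where $D\ge1$, has uniform distance $\Omega(1/D)$ from $|x|$ on $[-1,1]$ \cite{bernstein}.
\item For a symmetric Boolean function on $n$ bits and $0<\delta<1/2$, there is a random integer polynomial of degree $O(\sqrt{n\log(1/\delta)})$ that equals the function at each given point with probability at least $1-\delta$ \cite{aw15}.
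\end{itemize}

\section{Transformer Attention Mechanisms}
The input is $x\in[0,1]^n$, and the target at position $i$ is its $i$th smallest entry $x_{(i)}$. Token $j$ is embedded by an arbitrary map $E_j:[0,1]\to\R^d$, which may include positional encodings and any token-wise preprocessing. A layer with $h\ge1$ heads computes
\begin{equation}
z_i=E_i(x_i)+\sum_{k=1}^h\sum_{j=1}^n\alpha^k_{ij}\,E_j(x_j)W^V_k .
\end{equation}
Here $\alpha^k_{ij}$ is the softmax over $j$ of $E_i(x_i)W_k^Q\cdot E_j(x_j)W_k^K$, and the output projection is absorbed in $W_k^V$. The output is
\begin{equation}
T_i(x)=\Psi(z_iW^F),\qquad W^F\in\R^{d\times(m+1)},
\end{equation}
where $\Psi:\R^{m+1}\to\R$ agrees at each point with one of $P$ affine functions. We say that $T$ has \emph{type} $(h,m,P)$.

A ReLU network with a skip connection and a linear read-out has this form. If it has $m$ neurons in its first hidden layer and $s$ neurons in all, we may take $P=2^s$. Type $(h,0,1)$ is an \emph{attention-only} layer, whose feed-forward part is affine.

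A type \emph{sorts} if, for every $\epsilon>0$, some $T$ of that type satisfies $|T_i(x)-x_{(i)}|\le\epsilon$ for all $i$ and $x$. The dimension, embeddings and weights may all depend on $\epsilon$.

Our lower bounds use one output. Put $N=n-1$ and $r=\lceil N/2\rceil$. Fix $i=r+1$ and $x_i=0$, and renumber the other tokens $1,\dots,N$. The target is now their median $x_\rho$, where $\rho$ is the index of the $r$th smallest. The query is constant, so after translating $\Psi$ the output is $\Psi(G)$ with
\begin{equation}\label{eq:G}
G=\sum_{k=1}^h\frac{\sum_{j=1}^N v_{kj}(x_j)}{\sum_{j=1}^N w_{kj}(x_j)} .
\end{equation}
Here $w_{kj}>0$, and $v_{kj}$ takes values in $\R^{m+1}$. The constant contributions of the query token are absorbed in $v_{k1}$ and $w_{k1}$.

\section{Attention in the Limit of Zero Error}
An \emph{ordering} of the tokens is given by a tuple $\bt$ of $N$ distinct numbers. A \emph{selector} is a function $\bt\mapsto\arg\max_{j\in S}t_j$ or $\bt\mapsto\arg\min_{j\in S}t_j$, for a fixed nonempty set $S$ of tokens. This section replaces each head by a function of one selector.

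\begin{proposition}\label{prop}
Suppose that type $(h,m,P)$ sorts. Then there are a Hahn field $\mathbb K$, selectors $\sigma_1,\dots,\sigma_h$ and matrices $C_k(l)\in\mathbb K^{N\times(m+1)}$ with the following property. For each ordering $\bt$, the matrix $C(\bt)=\sum_kC_k(\sigma_k(\bt))$ and some vector $\zeta(\bt)\in\mathbb K^{m+1}$ satisfy
\begin{equation}\label{eq:prop}
\nu\big((C(\bt)\zeta(\bt))_j-\mathbf 1[\rho(\bt)=j]\big)>0\quad\text{for all }j .
\end{equation}
If $P=1$, then $\zeta$ does not depend on $\bt$.
\end{proposition}

\subsection{Passing to the Limit}
For each integer $M$, take a Transformer with error at most $1/M$. Restrict it to positive multiples of $1/M$, and rescale inputs and output by $M$. Then $|\Psi(G)-x_\rho|\le1$ on $\{1,\dots,M\}^N$. Let $\theta$ list the coefficients of the $P$ affine functions. For an integer $s$, let $a(s)$ list $s$ and all the numbers in $w_{kj}(s)$ and $v_{kj}(s)$. The lengths of these lists do not depend on $M$.

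\begin{lemma}\label{lem:limit}
In some real closed field $R\supseteq\R$ there are tuples $\theta$ and $a_t=(\xi(t),w_{kj}(t),v_{kj}(t))_{k,j}$, for $t\in\mathbb Q$, such that:
\begin{enumerate}
\item[(i)] whether $(\theta,a_{t_1},\dots,a_{t_q})$ satisfies a given semialgebraic condition with real coefficients depends only on the relative order of $t_1,\dots,t_q$;
\item[(ii)] $w_{kj}(t)>0$, and $\xi(t)\ge\xi(s)+1$ whenever $s<t$;
\item[(iii)] for distinct $t_1,\dots,t_N$, if $G$ is formed as in \eqref{eq:G} from $v_{kj}(t_j)$ and $w_{kj}(t_j)$, then one of the affine functions listed in $\theta$ maps $G$ to within $1$ of $\xi(t_\rho)$.
\end{enumerate}
\end{lemma}

\begin{proof}
By the compactness theorem of first-order logic, it suffices to satisfy any finite number of these requirements in $\R$. They mention finitely many indices and finitely many semialgebraic conditions. Color the increasing tuples in $\{1,\dots,M\}$ according to which of these conditions $\theta$ and the corresponding lists $a(s)$ satisfy. The number of colors is independent of $M$. For large $M$, Ramsey's theorem gives a set that is homogeneous for every relevant tuple length and has as many elements as there are indices. Assign its elements to the indices in increasing order.
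\end{proof}

Property (i) also applies to comparisons of valuations, since these are determined by the conditions $|y|\le c|y'|$ for integers $c$.

Call $t$ \emph{inner} if $|t|\le1$ and \emph{outer} otherwise. Inside $R$, let $K$ be the real closure of the field generated by $\R$, $\theta$ and all outer $a_t$. Let $F$ be the real closure of $K(a_0)$. Put $\Gamma_0=\nu(K^\times)$ and $\Gamma=\nu(F^\times)$.

Each $g\in F$ is a semialgebraic function of $\theta$, $a_0$ and finitely many outer tuples. Fix such an expression. Replacing $a_0$ by $a_t$ defines $g(t)$ on an open rational interval $I\supset[-1,1]$ that avoids the outer indices used. For outer $t\in I$ we have $g(t)\in K$. For inner $t$, property (i) shows that $g\mapsto g(t)$ is a well-defined embedding of ordered fields that fixes $K$. We regard $\xi$, $w_{kj}$ and the entries of $v_{kj}$ as elements of $F$.

\begin{lemma}\label{lem:scale}
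The following hold.
\begin{enumerate}
\item[(a)] For $g\in F^\times$, the function $\nu(g(t))$ of inner $t$ is constant if $\nu(g)\in\Gamma_0$, and strictly monotone otherwise.
\item[(b)] If $t_1,\dots,t_N$ are distinct and inner, $g_j\in F^\times$ and $\sum_j\nu(g_j(t_j))\in\Gamma_0$, then every $\nu(g_j)$ lies in $\Gamma_0$.
\item[(c)] Every finite-dimensional $K$-subspace of $F$ has a basis whose valuations are distinct modulo $\Gamma_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By (i), the sign of $\nu(g(s))-\nu(g(t))$ is the same for all $s<t$ in $I$. If it is zero, an outer $t\in I$ shows that $\nu(g)\in\Gamma_0$. Conversely, an equation $\nu(g)=\nu(c)$ with $c\in K$ persists at all inner $t$.

(b) The sum equals $\nu(c)$ for some $c\in K$. By (i), this remains true when one $t_j$ moves to another inner index without changing the order. Hence $\nu(g_j(t))$ is not strictly monotone, and (a) applies.

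(c) Let $g_1,\dots,g_q$ be a basis, with $q\ge2$ and a common interval $I$. Put $\mathbf g(t)=(g_1(t),\dots,g_q(t))$, and let $q'$ be the rank over $R$ of these vectors for $t\in I$. By (i), any $q'$ of them with distinct indices are independent. So $q'$ outer ones, which lie in $K^q$, span them all. If $q'<q$, a nonzero vector of $K^q$ is therefore orthogonal to $\mathbf g(0)$, which is impossible for a basis. Thus the determinants
\[
[t_1,\dots,t_q]=\det(\mathbf g(t_1),\dots,\mathbf g(t_q))
\]
have one nonzero sign for increasing indices in $I$. We may assume that it is positive.

Choose $p_1<\dots<p_{q-1}<-1$ and $1<p'_1<\dots<p'_{q-1}$ in $I$. For $0\le b<q$, the formula
\[
B_b(t)=[p_1,\dots,p_b,t,p'_{b+1},\dots,p'_{q-1}]
\]
defines an element $B_b$ of the subspace. Fix $b\ge1$, and write
\[
\langle s,t\rangle=[p_1,\dots,p_{b-1},s,t,p'_{b+1},\dots,p'_{q-1}].
\]
Then $y=B_b/B_{b-1}$ satisfies $y(t)=\langle p_b,t\rangle/\langle t,p'_b\rangle$. For inner $s<t$, the three-term Pl\"ucker identity gives
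\[
y(t)-y(s)=\frac{\langle p_b,p'_b\rangle\langle s,t\rangle}{\langle s,p'_b\rangle\langle t,p'_b\rangle}>0 .
\]
So for inner $t_1<t_2<t_3<t_4$, with $y_l=y(t_l)$,
\[
\frac{\langle t_1,t_3\rangle\langle t_2,t_4\rangle}{\langle t_1,t_2\rangle\langle t_3,t_4\rangle}
=\Big(1+\frac{y_3-y_2}{y_2-y_1}\Big)\Big(1+\frac{y_3-y_2}{y_4-y_3}\Big).
\]
By (i), two consecutive gaps of $y$ compare in the same way for every increasing inner triple. One of the two factors is therefore at least $2$. By (i) again, the left side is at least $2$ for the quadruple $(p_b,s,t,p'_b)$, where it equals $y(t)/y(s)$.

This holds for all inner $s<t$. Since the indices are dense, $y(t)/y(s)$ exceeds every power of $2$. Hence $\nu((B_b/B_{b'})(t))$ is strictly decreasing whenever $b>b'$. By (a), the valuations of $B_0,\dots,B_{q-1}$ are distinct modulo $\Gamma_0$. In particular, these elements form a basis.
\end{proof}

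\subsection{Expanding in Series}
Write $\Gamma=\Gamma_0\oplus\Lambda$ as vector spaces over $\mathbb Q$, and put $\mathbb K=\R((\Gamma_0))$. Choose a homomorphism $\chi:\Gamma\to F^{>0}$ with $\nu(\chi(\gamma))=\gamma$ and $\chi(\Gamma_0)\subset K$.

By Kaplansky's theorem, the embedding $\chi(\gamma)\mapsto\tau^\gamma$ of $\R(\chi(\Gamma_0))$ extends to $K\to\mathbb K$. Extend it to $K(\chi(\Lambda))$ by $\chi(\lambda)\mapsto\tau^\lambda$. This is well defined and preserves valuations, because the nonzero terms of a sum $\sum_\lambda c_\lambda\chi(\lambda)$ with $c_\lambda\in K$ have distinct valuations. A second use of the theorem gives a valuation-preserving embedding
\[
\iota:F\to\R((\Gamma)),\qquad\iota(K)\subset\mathbb K .
\]

Let $\mathbb G=\Gamma_0\oplus\Lambda^N$. Write $g^{(j)}$ for the formal series with exponents in $\mathbb G$ obtained from $\iota(g)$ by sending $\Lambda$ to its $j$th copy. This series does not depend on any ordering of the tokens.

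Now let $\bt$ be a tuple of distinct inner indices. The embeddings $g\mapsto g(t_j)$ induce a homomorphism $\mathbb G\to\nu(R^\times)$, which is injective by Lemma~\ref{lem:scale}(b). Order $\mathbb G$ through this map, and let $H_\bt$ be the resulting Hahn field. Each copy of $\Gamma$ keeps its own order, so each $g\mapsto g^{(j)}$ embeds $F$ in $H_\bt$.

\begin{lemma}\label{lem:embed}
The assignment $g(t_j)\mapsto g^{(j)}$ extends to a valuation-preserving embedding into $H_\bt$ of the field generated by all the $g(t_j)$.
\end{lemma}

\begin{proof}
Consider a finite sum of products $\prod_jg_j(t_j)$. Expand all its factors in a basis $(B_b)$ of their $K$-span given by Lemma~\ref{lem:scale}(c). The sum and its proposed image become
\[
\sum_{\mathbf b}c_{\mathbf b}\prod_jB_{b_j}(t_j)
\quad\text{and}\quad
\sum_{\mathbf b}\iota(c_{\mathbf b})\prod_jB_{b_j}^{(j)},
\]
with $c_{\mathbf b}\in K$. Corresponding terms have equal valuations. Different nonzero terms have valuations with different components in $\Lambda^N$. So the two sums vanish together, and otherwise have the same valuation. We obtain an injective ring homomorphism, which extends to quotients.
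\end{proof}

\begin{lemma}\label{lem:selector}
For each head $k$ there is a selector $\sigma_k$ such that the image in $H_\bt^{m+1}$ of the $k$th term of \eqref{eq:G}, as a vector of formal series, depends only on $\sigma_k(\bt)$.
\end{lemma}

\begin{proof}
Drop the index $k$. Choose $j$ that minimizes $\nu(w_j(t^0_j))$ for some inner ordering $\bt^0$. Let $S$ consist of $j$ and all $l$ such that
\begin{equation}\label{eq:beat}
\nu(w_l(t))<\nu(w_j(s))
\end{equation}
for some inner $s\ne t$. For every $\bt$, the minimum of $\nu(w_l(t_l))$ is attained in $S$.

We claim that a selector on $S$ attains it. This is clear if $S=\{j\}$. For $l\in S\setminus\{j\}$, the truth of \eqref{eq:beat} depends only on the order of $s$ and $t$, and it fails at $\bt^0$. So it holds for exactly one of the two orders. If that order is $t>s$, then moving $s$ across $t$ shows that $\nu(w_j(s))$ is strictly decreasing. In the other case it is strictly increasing. The same case therefore occurs for every $l$, and by symmetry we assume the first. If $l,l'\in S$ and $t_{l'}<s<t_l$, then
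\[
\nu(w_l(t_l))<\nu(w_j(s))\le\nu(w_{l'}(t_{l'})).
\]
Thus $\sigma(\bt)=\arg\max_{l\in S}t_l$ attains the minimum.

The numerator $V=\sum_lv_l^{(l)}$ and the denominator $W=\sum_lw_l^{(l)}$ are fixed formal series. By positivity of the $w_l$ and Lemma~\ref{lem:embed}, the least exponent of $W$ in $H_\bt$ is that of $w_l^{(l)}$ for $l=\sigma(\bt)$. Hence $W=c\tau^\gamma(1-\eta)$ with $\nu(\eta)>0$, where $c$, $\gamma$ and $\eta$ depend only on $\sigma(\bt)$. By Neumann's lemma,
\[
V/W=c^{-1}\tau^{-\gamma}\,V\sum_{q\ge0}\eta^q .
\]
Each coefficient on the right is a finite sum whose definition does not involve the order of $\mathbb G$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
By (ii), $\xi\notin K$. Lemma~\ref{lem:scale}(c), applied to the span of $1$ and $\xi$, gives $y=\xi-c$ with $c\in K$ and $\nu(y)\notin\Gamma_0$. For inner $s<t$, the difference $y(t)-y(s)$ is infinite, by (ii) and density. Finiteness of $y(t)$ does not depend on inner $t$, so $\nu(y)<0$.

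Let $\delta_j\in\mathbb G$ be the $j$th copy of $\nu(y)$, and define
\[
L_j(z)=\sum_{\gamma\in\Gamma_0}z_{\gamma+\delta_j}\tau^\gamma .
\]
This is a $\mathbb K$-linear map $H_\bt\to\mathbb K$, given by the same formula for all $\bt$. It annihilates $\mathbb K$ and every $\xi^{(l)}$ with $l\ne j$. The element $L_j(\xi^{(j)})=L_j(y^{(j)})$ has valuation zero, and we divide $L_j$ by it. Since $\delta_j<0$, the condition $\nu(z)\ge0$ implies $\nu(L_j(z))>0$.

Let row $j$ of $C_k(l)$ be the result of applying $L_j$ entrywise to the series of head $k$ when $\sigma_k=l$. For each ordering, choose inner indices $\bt$ that realize it. Let $\zeta(\bt)$ be the image under $\iota$ of the linear part of the affine function in (iii). The error in (iii) has nonnegative valuation. Embedding it in $H_\bt$ and applying $L_j$ gives \eqref{eq:prop}.
\end{proof}

\section{Head Lower Bound Theorem for Transformers}
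We can now prove the main result. Only the type is held fixed as the error tends to zero, and the bounds do not depend on $P$.

\begin{theorem}[Sorting with One Layer]\label{thm:main}
There is an absolute constant $n_0$ such that the following hold for all $n\ge n_0$.
\begin{enumerate}
\item[(a)] If an attention-only layer with $h$ heads sorts, then
\[
h\ge\tfrac12\,(3/2)^n .
\]
\item[(b)] If type $(h,m,P)$ sorts, then
\[
(m+1)(\log_2h+3)\ge n/7 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop}. Place each token independently and uniformly in one of three sets $U^-$, $U$ and $U^+$. We consider only orderings that put $U^-$ below $U$ and $U^+$ above it, with fixed orders inside $U^-$ and $U^+$. Call the partition \emph{balanced} if $|U^-|,|U^+|\le0.35N$. This has probability $1-o(1)$. For large $n$, balance implies that the median lies in $U$ and has at least $n/7$ tokens of $U$ on each side.

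A selector $\arg\max_S$ becomes constant if $S$ meets $U^+$, and we then say that its \emph{scope} is empty. Otherwise its scope is $S\cap U$. For $\arg\min_S$, use $U^-$ in place of $U^+$. Every selector now depends only on the relative order of its scope. The probability estimates below are written for $\arg\max_S$; the other case is symmetric.

\emph{Part (a).} For a scope to equal a nonempty $U$, the tokens of $S$ must avoid $U^+$ and all other tokens must avoid $U$. That event has probability $(2/3)^N$. If $h<\frac12(3/2)^n=\frac34(3/2)^N$, there is therefore a balanced partition in which every scope misses a token of $U$.

Fix $j\in U$. Since $\zeta$ is constant, taking the coefficient of $\tau^0$ in \eqref{eq:prop} gives real functions $c_k$ with
\begin{equation}\label{eq:exact}
\mathbf 1[\rho(\bt)=j]=\sum_{k=1}^hc_k(\sigma_k(\bt)).
\end{equation}
Let $t_j\in\{0,N+1\}$, and let $t_l\in\{-l,l\}$ for the other $l\in U$. Take the alternating sum of \eqref{eq:exact} over these $2^{|U|}$ choices. The right side gives zero, because each term ignores one of the choices. The left side of \eqref{eq:exact} equals $1$ exactly when $t_j=0$ and $r-1-|U^-|$ of the other tokens of $U$ are negative. Its alternating sum is
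\[
\pm\binom{|U|-1}{r-1-|U^-|}\ne0,
\]
a contradiction.

\emph{Part (b).} Put $\Delta=\log_2h+2$. A scope has size at least $\Delta$ only if $S\setminus U^-$ has at least $\Delta$ elements, all lying in $U$. Conditioning on $U^-$ bounds this probability by $2^{-\Delta}=1/(4h)$. Fix a balanced partition in which every scope has size less than $\Delta$.

Let $q$ be the largest rank of $C(\bt)$ over the remaining orderings, so $1\le q\le m+1$. Among all these orderings and all $q\times q$ minors, choose $\bt^0$ and a minor $\mu$ with $\nu(\mu(\bt^0))$ least. Let $J$ be the row set of $\mu$. Define $\phi(\bt)\in\R$ as the coefficient of $\tau^0$ in $\mu(\bt)/\mu(\bt^0)$. Then $\phi(\bt^0)=1$. Expanding the determinant writes $\phi$ as a sum of functions of at most $q$ selectors each, and hence of at most $q\Delta$ tokens each.

We claim that
\begin{equation}\label{eq:support}
\phi(\bt)\ne0\ \Longrightarrow\ \rho(\bt)\in J .
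\end{equation}
If $\phi(\bt)\ne0$, then $\mu(\bt)$ also has the least valuation, and the rows in $J$ span the row space of $C(\bt)$. By Cramer's rule, every row is a combination of them with coefficients of nonnegative valuation. Suppose that $\rho(\bt)\notin J$. By \eqref{eq:prop}, the entries of $C(\bt)\zeta(\bt)$ indexed by $J$ have positive valuation, and so all its entries do. This contradicts \eqref{eq:prop} at $j=\rho(\bt)$.

Starting from $\bt^0$, give each token $l\in U\setminus J$ a second possible value. Choose these values distinct, above $U^-$ and below all the original values of $U$. Let $b_l=1$ mean that $l$ keeps its original value. Then $\phi$ is a nonzero multilinear polynomial in $b$ of degree at most $q\Delta$. It is nonzero at the indicator vector of one of its inclusion-minimal monomials, which has weight at most $q\Delta$.

In that ordering, the tokens of $J\cap U$ are among the top $q\Delta+q$ tokens of $U$. By \eqref{eq:support}, one of them is the median. Balance now gives $q(\Delta+1)\ge n/7$.
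\end{proof}

\noindent\textbf{Discussion.} Using Ramsey's theorem to make a computation depend only on order goes back to Yao \cite{yao}, and Lemma~\ref{lem:limit} is the construction of indiscernibles of Ehrenfeucht and Mostowski \cite{em}. For attention, the closest argument is that of Hsu and Xu \cite{hsuxu}, who apply the Erd\H os--Szekeres theorem to the weights of one head at bounded precision. Alternating sums appear in the parity bound of \cite{rajaraman}. Random restrictions are a standard tool against sparse polynomials; see \cite{cdl}.

The new step is Proposition~\ref{prop}. Ramsey's theorem alone does not turn softmax into hard attention, since a token of negligible weight may carry a value large enough to matter. The series expansion retains all such contributions, including those exposed when heads cancel. It shows that each head still sees the ordering through only one selector.

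\section{Case Studies and Implications}
We next compare the lower bound with constructions, and then make the error explicit for standard embeddings.

\subsection{Sorting Constructions}
Call the embeddings \emph{affine} if $E_j(x)=x\omega+\omega_j$ for fixed vectors $\omega$ and $\omega_j$.

\begin{theorem}[Upper Bounds]\label{thm:upper}
For $n\ge2$, each of the following sorts with affine embeddings:
\begin{enumerate}
\item[(a)] one attention-only layer with $O(1.89^n)$ heads;
\item[(b)] for $1\le m\le n$, one layer with $\log h=O(n\log^{3/2}n/\sqrt m)$ and a fixed ReLU network with $m$ neurons in its first hidden layer;
\item[(c)] one layer with $n$ heads and a fixed ReLU network with $n+1$ neurons in its first hidden layer;
\item[(d)] two attention-only layers, with $n$ heads and one head.
\end{enumerate}
\end{theorem}

\begin{proof}
Embed $x_j$ with a one-hot code of $j$ and spare zero coordinates. A head can then have any scores $\beta_ix_j+\pi_{ij}$. Softmax weights $\alpha_j$ with scores $\beta y_j$, where $\beta>0$, satisfy
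\begin{equation}\label{eq:soft}
\sum_j\alpha_j\big(\max_ly_l-y_j\big)\le n/\beta ,
\end{equation}
because $ue^{-\beta u}\le1/\beta$. Take $\beta_i=\pm\beta$, with $\pi_{ij}=0$ on a nonempty set $S$ and $\pi_{ij}=-2\beta$ outside it. As $\beta\to\infty$, a head with values $cx_j$ converges uniformly to $c\max_Sx$ or $c\min_Sx$. The set $S$ may depend on $i$.

For a function $Q$ on $\{0,1\}^n$, its Lov\'asz extension is
\begin{equation}\label{eq:lovasz}
\widehat Q(x)=\int_0^1Q(\mathbf 1[x_1>s],\dots,\mathbf 1[x_n>s])\,ds .
\end{equation}
The products $\prod_Sb_j$ and $\prod_S(1-b_j)$ extend to $\min_Sx$ and $1-\max_Sx$. The threshold $\Theta_i(b)=\mathbf 1[|b|>n-i]$ extends to $x_{(i)}$.

Suppose that each $Q_i$ is a linear combination of such products, with $Q_i(0,\dots,0)=0$ and $Q_i(1,\dots,1)=1$. Evaluating on constant sequences shows that $\widehat Q_i$ is a combination of minima and maxima with no constant term and with coefficients summing to $1$. Use one head per term, and let it take $S=\{1\}$ at positions other than $i$. Position $i$ receives $\widehat Q_i+(n-1)x_1$ in a spare coordinate. One further head removes the excess.

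(a) We interpolate on the middle weights and correct the rest, as in \cite{aw17}. A polynomial in $|b|$ of degree at most $n/3$ agrees with $\Theta_i$ when $n/3<|b|<2n/3$. By M\"obius inversion, a function supported on $|b|\ge2n/3$ is a combination of products $\prod_Sb_j$ with $|S|\ge2n/3$. The same holds for $|b|\le n/3$ with the products $\prod_S(1-b_j)$. The total number of heads is at most
\[
1+3n\sum_{l\le n/3}\binom nl\le1+3n\,(3/2^{2/3})^n=O(1.89^n).
\]

(b) For each $i$, draw $m$ independent random polynomials for $\Theta_i$ with error $\delta=n^{-2n/m}/(4n+4)$. Their degree is $O(n\sqrt{(\log n)/m})$. A sample errs somewhere on a given maximal chain of $\{0,1\}^n$ with probability at most $(n+1)\delta$. At least half of the samples do so with probability at most
\[
2^m((n+1)\delta)^{m/2}=n^{-n}<1/n! .
\]
So we can fix samples such that, on every maximal chain, more than half are entirely correct. A sample that errs at $(0,\dots,0)$ or $(1,\dots,1)$ fails on every chain, and we replace it by $b_1$.

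The integral \eqref{eq:lovasz} runs along one chain. Hence more than half of the $m$ extensions equal $x_{(i)}$. Compute them in $m$ spare coordinates. A polynomial of degree $D$ has at most $(n+1)^D$ monomials, which gives the bound on $h$. The first hidden layer passes on these $m$ bounded numbers after a shift, and a fixed ReLU sorting network takes their median.

(c) Head $j$ copies $x_j$ to every position. The first hidden layer passes on $x_1,\dots,x_n$ and $i$. The later layers sort and output $\sum_l\mathrm{ReLU}(x_{(l)}-|i-l|)$.

(d) We implement the scores of NeuralSort \cite{grover}. In the first layer, head $l$ uses $S=\{j,l\}$ at position $j$, so the heads together approximate $D_j=\sum_l\max(x_j,x_l)$. The second layer has scores $\beta((i-\frac12)x_j-D_j)$ and values $x_j$. The function
\[
u\mapsto(i-\tfrac12)u-\sum_l\max(u,x_l)
\]
has slope at least $\frac12$ to the left of $x_{(i)}$ and at most $-\frac12$ to its right. With exact $D_j$, the error is therefore at most $2n/\beta$, by \eqref{eq:soft}. Choose $\beta$ large, and then make the first layer sufficiently accurate.
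\end{proof}

Thus the head complexity of attention-only sorting is $2^{\Theta(n)}$. Distilling the two-layer models of part (d) into one attention-only layer, to arbitrary accuracy, requires exponentially more heads at every width. If $h$ is polynomial in $n$, the first hidden layer needs $\Omega(n/\log n)$ neurons, which part (c) matches up to the logarithm.

\subsection{Standard Embeddings and Explicit Error}
For affine embeddings, the obstruction is already present at moderate accuracy. In an attention-only layer, the value of token $j$ in head $k$, after the read-out, has the form $\gamma_kx_j+u_{kj}$. Put
\[
A=\sum_k\big(|\gamma_k|+\max_j|u_{kj}|\big).
\]
Queries and keys remain unrestricted.

\begin{theorem}[Explicit Error]\label{thm:explicit}
There is a constant $c>0$ such that, for large $n$, every attention-only layer with affine embeddings and $h\le2^{cn}$ heads has uniform sorting error at least $c/\log^2(n+A)$.
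\end{theorem}

\begin{proof}
Let $\epsilon$ be the error, and fix $x_i=0$ as in Section~III. Head $k$ has scores $\beta_kx_j+\pi_{kj}$. Call it \emph{steep} if $|\beta_k|>\beta_0$, where $\beta_0=20\ln(n+A)$. Partition the tokens at random as before. Set those of $U^-$ to $0$ and those of $U^+$ to $1$, and confine $U$ to $[0.4,0.6]$.

For a steep head with $\beta_k>0$, list the tokens by decreasing $\pi_{kj}$. Its scope consists of the tokens of $U$ that precede every token of $U^+$. Use $U^-$ if $\beta_k<0$. A scope has size at least $\Delta=\log_2h+2$ with probability at most $2^{-\Delta}$. So some balanced partition makes all scopes smaller than $\Delta$.

A token of $U$ outside the scope has attention weight at most $e^{-0.4\beta_0}$. Delete these tokens from each steep head. This changes the output by at most $\delta=2nAe^{-0.4\beta_0}$, and each steep head now depends on fewer than $\Delta$ tokens of $U$.

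Let $q=\lfloor n/7\rfloor$. By balance, we can fix all but $2q+1$ tokens of $U$ at $0.4$ or $0.6$ so that the target is the median of those remaining. Call one of them $z$, and set the others to $0.4+0.1b_l$ with $b\in\{0,1\}^{2q}$. The target is $\min(z,\frac12)$ if $|b|=q$, and is independent of $z$ otherwise.

For small $c$, the degree bound of \cite{paturi} and linear programming duality give a function $\psi$ orthogonal to all polynomials of degree at most $\Delta$, with
\[
\sum_b|\psi(b)|=1,\qquad\kappa:=\sum_{|b|=q}\psi(b)\ge\tfrac13 .
\]
Summing against $\psi$ annihilates the modified steep heads and the constants. Let $\Phi(z)$ be the sum of the remaining heads against $\psi$. Up to an additive constant, $\Phi$ is within $\epsilon+\delta$ of $\kappa\min(z,\frac12)$ on $[0.4,0.6]$.

On the complex disc $|z-\frac12|\le1/\beta_0$, every term of each remaining softmax denominator has argument in $[-1,1]$. Hence $\Phi$ is holomorphic there, with $|\Phi|\le A/\cos1\le2A$. Its Taylor polynomial of degree $\lceil\beta_0\rceil$ has error at most $2A2^{-\beta_0}$ on the disc of half the radius. Bernstein's bound, rescaled to the real diameter of the smaller disc, gives
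\[
\epsilon+\delta+2A2^{-\beta_0}=\Omega(\beta_0^{-2}).
\]
The last two terms on the left are $O((n+A)^{-6})$, and the theorem follows.
\end{proof}

\subsection{Limits and Considerations}
Theorem~\ref{thm:main} shows that too few heads leave a positive error, but its proof gives no useful estimate of that error. With arbitrary embeddings, the error for the median can be small. For a threshold $s$, let $q$ count the tokens above $s$. A head with weights $w_j=a/n+\mathbf 1[x_j>s]$ and values $1/(nw_j)$ outputs $1/(a+q)$. Any $n+1$ distinct choices of $a>0$ span all functions of $q$, as in the constructions of \cite{hsuxu,rajaraman}. A Riemann sum for \eqref{eq:lovasz} then approximates the median within $\epsilon$ using $O(n/\epsilon)$ heads.

The lower bound does not cover smooth activations, normalization after attention, or feed-forward networks that grow as $\epsilon$ decreases. It concerns real outputs, and does not settle the Boolean questions of \cite{rajaraman}. Two quantitative gaps also remain. The base of the exponential lies between $1.5$ and $1.89$, and for intermediate $m$ the least value of $\log h$ lies between roughly $n/m$ and $n/\sqrt m$.

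\section{Conclusion}
One attention layer can sort to arbitrary accuracy, and it needs $2^{\Theta(n)}$ heads to do so. No choice of embedding, width or precision removes the exponential cost, whereas a second layer or a feed-forward network of linear first-layer width reduces it to $O(n)$ heads. The reason is that, in the limit of zero error, each head depends on the order of the tokens only through one maximum or minimum. Finding the exact exponent, and an analogous description of two layers, are natural next problems.

\begin{thebibliography}{99}
\bibitem{vaswani} A. Vaswani et al., ``Attention is all you need,'' in \emph{NeurIPS}, 2017.
\bibitem{yun} C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi, and S. Kumar, ``Are Transformers universal approximators of sequence-to-sequence functions?'' in \emph{ICLR}, 2020.
\bibitem{kajitsuka} T. Kajitsuka and I. Sato, ``Are Transformers with one layer self-attention using low-rank weight matrices universal approximators?'' in \emph{ICLR}, 2024.
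\bibitem{gumaan} E. Gumaan, ``Universal approximation theorem for a single-layer Transformer,'' arXiv:2507.10581, 2025.
\bibitem{sanford} C. Sanford, D. Hsu, and M. Telgarsky, ``Representational strengths and limitations of Transformers,'' arXiv:2306.02896, 2023.
\bibitem{yu} P. Yu, H. Jiang, Z. Bao, R. Yu, and Q. Li, ``The effect of attention head count on Transformer approximation,'' arXiv:2510.06662, 2025.
\bibitem{infoflow} P. Yu, H. Jiang, Z. Bao, and Q. Li, ``InfoFlow: A framework for multi-layer Transformer analysis,'' arXiv:2605.17930, 2026.
\bibitem{amsel} N. Amsel, G. Yehudai, and J. Bruna, ``On the benefits of rank in attention layers,'' arXiv:2407.16153, 2024.
\bibitem{hsu} D. Hsu, ``Lower bounds for one-layer transformers that compute parity,'' arXiv:2605.12171, 2026.
\bibitem{hsuxu} D. Hsu and M. Xu, ``Attention-based representations for multi-task computation,'' arXiv:2608.04243, 2026.
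\bibitem{rajaraman} R. Rajaraman, R. Sundaram, and A. Tesfaye, ``The head complexity of Boolean functions in single-layer attention,'' arXiv:2609.04046, 2026.
\bibitem{neumann} B. H. Neumann, ``On ordered division rings,'' \emph{Trans. Amer. Math. Soc.}, vol.~66, pp.~202--252, 1949.
\bibitem{kaplansky} I. Kaplansky, ``Maximal fields with valuations,'' \emph{Duke Math. J.}, vol.~9, pp.~303--321, 1942.
\bibitem{paturi} R. Paturi, ``On the degree of polynomials that approximate symmetric Boolean functions,'' in \emph{STOC}, 1992.
\bibitem{bernstein} S. Bernstein, ``Sur la meilleure approximation de $|x|$ par des polynomes de degr\'es donn\'es,'' \emph{Acta Math.}, vol.~37, pp.~1--57, 1914.
\bibitem{aw15} J. Alman and R. Williams, ``Probabilistic polynomials and Hamming nearest neighbors,'' in \emph{FOCS}, 2015.
\bibitem{yao} A. C. Yao, ``Should tables be sorted?'' \emph{J. ACM}, vol.~28, pp.~615--628, 1981.
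\bibitem{em} A. Ehrenfeucht and A. Mostowski, ``Models of axiomatic theories admitting automorphisms,'' \emph{Fund. Math.}, vol.~43, pp.~50--68, 1956.
\bibitem{cdl} A. Chattopadhyay, Y. Dahiya, and S. Lovett, ``Exact versus approximate representations of Boolean functions in the De Morgan basis,'' arXiv:2507.13963, 2025.
\bibitem{aw17} J. Alman and R. Williams, ``Probabilistic rank and matrix rigidity,'' in \emph{STOC}, 2017.
\bibitem{grover} A. Grover, E. Wang, A. Zweig, and S. Ermon, ``Stochastic optimization of sorting networks via continuous relaxations,'' in \emph{ICLR}, 2019.
\end{thebibliography}

\end{document}
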